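# Two Rounds of Gomory Cuts can be Exponentially Stronger than Interior Point Branch and Cut without Tie Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomory cuts are read from a simplex tableau. Mitchell showed that, for nondegenerate relaxations, they can be recovered without a basis from the projection matrix of an interior point method. We show that in general neither his formulas nor any others in a broad class can replace the basis.

Call a procedure *anonymous* if it is built from exact matrix arithmetic and arbitrary entrywise functions, and never refers to a row or column by its position. We construct infeasible integer programs with $N$ variables and no symmetries on which two rounds of Gomory cuts prove infeasibility, *whichever* optimal bases are used. On the same programs, every branch and cut method needs $2^{\Omega(N)}$ nodes if it processes its nodes anonymously, branches on variables, and keeps each cut within the subtree where it was found. The anonymous procedure may generate valid inequalities of any kind, for any number of rounds, and the bound survives $o(N)$ positional choices along each path of the tree. In particular, no anonymous cutting plane method solves all bounded integer programs.

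We also give symmetric 0-1 programs that are solved by one Gomory cut from any optimal basis. They need exponentially many nodes with variable branching and local split cuts, however these are computed, if each round is of polynomial size and respects the symmetries.

## 1 Introduction

A cutting plane method that uses the simplex algorithm obtains a basis along with the solution of each relaxation. Gomory's cuts [14] come from the rows of the corresponding tableau. With a suitable choice of bases, finitely many of them solve any bounded pure integer program. Interior point and first order methods do not provide a basis. One can be found afterwards by crossover [18, 19], but this step is difficult to parallelize in practice [22], and it is natural to ask whether it is needed.

Mitchell [20] proposed doing without it. He gave formulas for Gomory cuts and for lift-and-project cuts [3] in terms of the projection matrix of an interior point method, together with a test for fixing variables. His cuts are valid at every iterate, and they converge to the tableau cuts if the relaxation is nondegenerate. Relaxations of integer programs are often degenerate. One might hope that better formulas, more rounds, or a modest amount of branching would make up the difference. We prove that they cannot, unless the method also makes many arbitrary choices. A basis is such a choice, and in our examples it does not matter how it is made.

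Section 2 gives a simple symmetric example, which needs no assumption on how the cuts are computed. Section 3 defines anonymous procedures and shows that they include the method of [20] when tied candidates are treated alike. Section 4 contains the main result, Theorem 2: on a family of programs without symmetries, two rounds of Gomory cuts from arbitrary optimal bases succeed, while anonymous branch and cut needs an exponential tree.

Both lower bounds concern trees that branch on variables and use a cut only below the node that generated it. Apart from that, the branching rule is arbitrary. The bounds assume exact arithmetic. They do not cover random perturbation of the data or the sharing of cuts between subtrees, which are other ways of breaking ties.

Exponential lower bounds on the size of branching and cutting plane proofs are known (see, for example, [4, 9, 11]). They concern families of cuts and disjunctions, rather than the way cuts are found, so they do not distinguish a tableau from a projection matrix. The example in section 2 is built on that of Jeroslow [17], and its analysis uses sums over orbits, as in [6].

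The lower bound technique of section 4 comes from finite model theory. The connection between matrix arithmetic and counting logic is studied by Geerts [12]. Anderson *et al.* [1] showed that linear programs can be solved without arbitrary choices, and Chen *et al.* [8] showed that message passing networks cannot decide the feasibility of integer programs. Parity gadgets that defeat counting logic are due to Cai *et al.* [7] (see also [2]), and versions without symmetries are given in [10, 15]. Neuen and Schweitzer [21] used them to bound the size of search trees for graph isomorphism. Gire and Hoang [13] showed that a choice operator overcomes the original gadgets. Lemmas 2–4 below are versions of standard arguments from this literature and from [5, 16], proved here in full. To our knowledge, the new parts are the construction on which Gomory's method succeeds for every choice of bases, and the resulting separation.

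### 1.1 Notation

We consider programs with integer data of the form

$$\min\ c^T\xi \quad\text{subject to}\quad A\xi=b,\quad \xi\ge 0 \text{ and integer.} \tag{IP}$$

The fractional part of $a$ is $f(a)=a-\lfloor a\rfloor$, and both operations act on vectors componentwise. A tableau row $\xi_i+\sum_j\bar a_j\xi_j=\bar b$, with the sum over nonbasic variables, gives the Gomory cut

$$\sum_j f(\bar a_j)\,\xi_j\ \ge\ f(\bar b). \tag{1}$$

Its slack is a new integer variable. A *round of Gomory cuts* takes any optimal basis and adds (1) for every row with $\bar b$ fractional. We use only two properties of the nonbasic variables: they vanish at the basic solution, and they form a coordinate system on the solution set of the equations.

For a positive diagonal scaling matrix $D$, the method of [20] replaces the tableau by

$$P^{cut}=D^2A^T(AD^2A^T)^{+}A, \tag{2}$$

where $H^+$ is the pseudoinverse of $H$. A row $d^T=v^TA$ of this matrix gives the cut $f(d)^T\xi\ge f(v^Tb)$.

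## 2 Cuts that respect symmetry

Let $n=2h+1$ and consider the following program in nonnegative integer variables:

$$
\begin{array}{lll}
\min & z\\
\text{subject to} & x_{ja}+y_{ja'}=1, & j=1,\dots,n,\ \ a,a'\in\{1,2\},\\
& \sum_j (x_{j1}+x_{j2})+z=n,\\
& z+\bar z=1.
\end{array} \tag{J}
$$

The four variables with first subscript $j$ form *block* $j$. The equations force $x_{j1}=x_{j2}=t_j$ and $y_{j1}=y_{j2}=1-t_j$ for some $t_j\in[0,1]$, and $z=n-2\sum_j t_j$. The relaxation has optimal value 0 and the integer program has optimal value 1.

With the simplex algorithm the problem is easy. At an optimal vertex, one value $t_l$ is $1/2$ and the others are integral. The nonbasic variables must then be $z$ and one variable from each block $j\ne l$. The tableau row of $x_{l1}$ is

$$x_{l1}+z/2+\sum_{j\ne l}t_j=n/2,$$

where each $t_j$ is a nonbasic variable or its complement. The cut (1) is $z\ge1$. Once it is added, $\sum_j t_j=h$ and every vertex is integral.

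The basis has chosen between the two copies of a variable in each block. An interior point method makes no such choice.

Define the *group* of a node to consist of the permutations of the blocks that contain no branching variable, combined with exchanges of the subscripts 1 and 2 within those blocks. These are symmetries of the node.

A *certified cut* is an inequality $\alpha^T\xi\ge\alpha_0$ together with an integer matrix $\Pi$, such that the inequality holds at every point of the current relaxation where $\Pi\xi$ is integral. Slacks of earlier cuts are eliminated by substitution. This covers Gomory cuts, lift-and-project cuts, split cuts and cuts from several splits at once. A symmetry acts by permuting the entries of $\alpha$ and the columns of $\Pi$.

**Theorem 1** *One Gomory cut from any optimal basis solves (J). On the other hand, suppose a branch and cut method branches on variables and uses each cut only in the subtree where it was generated. Suppose each round consists of at most $K$ certified cuts, forming a set that is invariant under the group of the node. Then, however many rounds are performed, the method needs at least $2^h/K^2$ leaves to prove that the optimal value is positive.*

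**Proof:** The first statement was shown above. Call a node *live* if its branching constraints allow $z=0$, are consistent within each block, and involve $e\le h-2\log_2K$ blocks. Let $P$ be the relaxation of a live node without cuts. We show by induction on the cuts that each of them holds throughout $P$.

Let $R$ be the matrix formed from $\alpha^T$ and $\Pi$ for a new cut. A *move* is an element of the group that changes $R$ and either exchanges the subscripts within one block or exchanges two blocks. Take a maximal collection of moves on disjoint blocks. If there are $g$ of them, their products give $2^g$ different certified cuts in the same round, so $2^g\le K$.

Let $S$ consist of the blocks in these moves and the $e$ blocks used for branching. Then $|S|\le h$. By maximality, all $x$-columns of $R$ outside $S$ are equal, and so are all $y$-columns. Hence on $P$ the vector $R\xi$ is an affine function of $t_S$ and $z$, because these determine

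$$\theta:=\sum_{j\notin S}t_j=\frac{n-z}{2}-\sum_{j\in S}t_j .$$

For any values of $t_S$ and $z$ in $[0,1]$ we have $0\le\theta\le n-|S|$. Therefore every 0-1 assignment to $(t_S,z)$ that agrees with the branching extends to a point of $P$. At that point, the blocks outside $S$ contribute integer multiples of $2\theta$ and $2(n-|S|-\theta)$ to $\Pi\xi$, so $\Pi\xi$ is integral. By induction the point satisfies all earlier cuts, including those of the ancestors. Thus it satisfies the new cut. By convexity, the cut holds on all of $P$.

A live node therefore has bound 0 and cannot be a leaf. Branching in a new block gives two consistent children with $e$ increased by one. Any other branching gives a consistent child with the same $e$ that allows $z=0$. The bound follows. $\square$

The proof shows that the cuts at live nodes are redundant. A method that adds only cuts violated by a feasible iterate, as recommended in [20], adds none of them, whatever its selection rule. This applies with $K=O(n)$ to the formulas of [20], since Newton's method from a symmetric starting point produces symmetric iterates.

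The example has two weaknesses. Preprocessing could merge the duplicated variables, and a solver could exploit the large symmetry group. We now remove the symmetries, and allow any anonymous preprocessing and any type of cut.

## 3 Anonymous procedures

Let $\Omega$ consist of the rows and columns of $A$, together with one element that stands for the objective. A *node* is a program together with a list of *named* elements of $\Omega$, each carrying a tag.

Every branching on the path from the root names the branching variable, and its tag is the bound imposed. The method may also name other rows or columns, with any tags and by any rule. These *extra names* model choices made by position, such as selecting one of several tied pivots or cuts.

Fix $k\ge2$. An *array* is a function from $\Omega^k$ to the reals. The initial arrays are $A$, $b$ and $c$, padded with zeros, and the indicator functions of the rows, the columns, equality, and each named element. New arrays are formed in three ways:

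- **(O1)** Permute or identify arguments.
- **(O2)** Apply an arbitrary function entrywise to finitely or countably many arrays. This includes rounding, comparison and taking limits.
- **(O3)** Let one argument range over $\Omega$ and apply an arbitrary function to the multiset of resulting values, such as their sum or minimum.

Applying (O3) to every argument gives a *scalar*. A procedure is *anonymous of order $k$* if it forms arrays in these ways, and chooses its operations and its answer using only the tags and the scalars it has obtained. Its running time is not restricted.

We are interested in procedures that either report that a node is infeasible or leave it open. Such a procedure is *sound* if it never reports infeasibility at a node, of any program, that contains a feasible integer point.

A *branch and cut proof of order $k$* is a finite tree whose leaves are all reported infeasible by one sound anonymous procedure of order $k$. Each inner node branches on $\xi_j\le\tau$ or $\xi_j\ge\tau+1$. Here $\xi_j$ is a variable of the program that lies strictly between the integers $\tau$ and $\tau+1$ at some point of the linear programming relaxation. The choice of $j$ and $\tau$ need not be anonymous.

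**Lemma 1** *The following steps can be repeated in any order by an anonymous procedure of order 3:*

- *Newton steps of a primal, dual or primal-dual interior point method started from vectors of ones;*
- *the generation of all the cuts of [20], and its test for fixing variables;*
- *the addition or deletion of cuts according to their violation, with ties treated alike.*

**Proof:** We index every row and column of the current relaxation by a pair $(\lambda,\omega)$, where $\omega\in\Omega$ and $\lambda$ comes from a finite list of labels. A new cut and its slack inherit $\omega$ from their source variable, or from the objective. Their labels record the round, the formula used and the label of the source. A matrix is then a finite family of arrays with two arguments, and indicator arrays record which rows and columns are present.

Sums, transposes, entrywise functions and traces use two arguments, and products use three. The pseudoinverse of a symmetric matrix $H$ is a polynomial in $H$. Its coefficients depend only on the nonzero eigenvalues, which are determined by the traces of the powers of $H$. This gives the Newton directions, the matrix (2), and the analogous matrix used for lift-and-project cuts. Step lengths are minima of ratios.

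The cuts are obtained from these matrices and the dual slacks by products, fractional parts and positive parts. The remaining tests are entrywise comparisons with scalars. $\square$

A Cholesky factorization uses an ordering of the rows, but the projections computed from it do not depend on that ordering. Cuts and warm starts inherited from ancestors are also covered, because the procedure can replay the work of the ancestors from the initial segments of its list of names. The same reasoning covers first order methods. With one more argument, it covers solving a cut generating linear program for every variable by an interior point method.

## 4 Programs that need a basis

**Theorem 2** *There is a constant $\epsilon>0$ such that, for all large $n$, there is an infeasible program (IP) with $46n+3$ variables and the following properties. The entries of $A$ and $b$ have absolute value at most 4, and the entries of $c$ lie between 0 and $9n$.*

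1. *No permutation of the rows and columns other than the identity preserves $A$, $b$ and $c$.*
2. *After two rounds of Gomory cuts the relaxation is infeasible, whichever optimal bases are used.*
3. *Every branch and cut proof of order $k$ with at most $m$ extra names on each path has at least $2^{\epsilon n-k-m}$ leaves.*

The program hides an inconsistent parity condition. The first basis picks a value for each of $n$ bits. The resulting cuts make the complementary assignment the unique optimum of the second relaxation, and every tableau at that point exposes the inconsistency.

### 4.1 The construction

**Lemma 2** *There is a constant $\gamma>0$ such that, for all large $n$, there is a family $\mathcal C$ of $8n$ triples from $\{1,\dots,n\}$ with these properties:*

*(a) every set of $v$ points with $1\le v\le\gamma n$ contains fewer than $5v/8$ triples;*

*(b) the $8n\times n$ incidence matrix $M$ has rank $n$ over $\mathbb F_2$.*

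**Proof:** For each point $i$, choose eight triples independently, each consisting of $i$ and a uniformly random pair of other points.

A set of $v$ points can contain only the $8v$ triples chosen for its members, each with probability at most $(v/n)^2$. Hence (a) fails for size $v$ with probability at most

$$(en/v)^v\,2^{8v}\,(v/n)^{5v/4}=\big(256e\,(v/n)^{1/4}\big)^v .$$

For $\gamma=(512e)^{-4}$ this is at most $2^{-v}(v/\gamma n)^{1/4}$, and the sum over $v$ tends to zero.

If $Mu=0$ and $u$ has weight $v\ge1$, then each of the $8v$ triples chosen for the support of $u$ contains exactly one other point of that support. For one triple this has probability

$$\frac{2(v-1)(n-v)}{(n-1)(n-2)}\le\min\{2v/n,\ 0.6\}$$

when $n\ge7$. So (b) fails with probability at most

$$\sum_{v\ge1}\big((en/v)(2v/n)^2\,0.6^6\big)^v\le\sum_{v\ge1}(0.51\,v/n)^v=O(1/n).\qquad\square$$

By (a), the triples are distinct. Since $8n>n$, some nonempty subfamily $Y\subseteq\mathcal C$ covers every point an even number of times. If $Y$ covers $v$ points then $|Y|\ge2v/3$, so (a) gives $v>\gamma n$.

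Let $\beta\in\mathbb F_2^{\mathcal C}$. A *pattern* of a triple $C$ is a vector $\alpha\in\{0,1\}^C$ whose weight $|\alpha|$ is congruent to $\beta_C$ modulo 2. Each triple has four patterns. The program $I(\beta)$ has nonnegative integer variables $x_{ia},p_{ia},w_{ia}$ for $1\le i\le n$ and $a\in\{0,1\}$, a variable $s_C$ for each triple, a variable $t_{C\alpha}$ for each pattern, and three further variables $q,g,t_0$. Write

$$\delta_{C\alpha}=\sum_{i\in C}x_{i,1-\alpha_i}.$$

The program minimizes $\sum_i(8n+i)(p_{i0}+p_{i1})+\sum_Cs_C+q$ subject to

$$x_{i0}+x_{i1}=1, \tag{3}$$

$$x_{ia}+p_{ia}+2=2w_{ia}, \tag{4}$$

$$q+1=2g, \tag{5}$$

$$\delta_{C\alpha}+s_C-4q+2=2t_{C\alpha}, \tag{6}$$

$$\sum_{C\in Y}s_C+2=2t_0. \tag{7}$$

The variables $x_{i1}$, $p$, $s$ and $q$ are coordinates on the solution set of these equations.

Choose any pattern $\alpha(C)$ for each $C\in Y$, and use (6) to eliminate $s_C$ from (7). We have $x_{i,1-\alpha_i}=\alpha_i+(1-2\alpha_i)x_{i1}$, and each point occurs an even number of times in $Y$. Thus

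$$t_0=-\tfrac12\sum_{C\in Y}|\alpha(C)|+L, \tag{8}$$

where $L$ is an affine function of $q$, the $x_{i1}$ and the $t_{C\alpha(C)}$, with integer coefficients and integer constant term.

From now on, fix $\beta$ with $\sum_{C\in Y}\beta_C$ odd. By (8), $I(\beta)$ is infeasible. It is the program of Theorem 2. We compare it with the feasible program $I(0)$.

A vector $\sigma\in\{0,1\}^n$ determines the $x$-variables through $x_{i\sigma_i}=1$. Then $\delta_{C\alpha}$ is the Hamming distance from $\alpha$ to the restriction of $\sigma$ to $C$. Let $\mu_C(\sigma)\in\{0,1\}$ be the distance to the nearest pattern.

A *near-solution* assigns nonnegative integers to all variables except $t_0$, has $q=g=1$, and satisfies (3)–(6). Near-solutions are obtained by choosing $\sigma$ and then choosing independently

$$p_{ia}\in x_{ia}+\{0,2,4,\dots\},\qquad s_C\in 2-\mu_C(\sigma)+\{0,2,4,\dots\}. \tag{9}$$

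The same description holds for $I(0)$, with its own patterns. By (8), every near-solution of $I(0)$ extends to a feasible integer point.

For $u\in\mathbb F_2^n$, the *flip* $\phi_u$ replaces the subscripts $(i,a)$ by $(i,a+u_i)$ and $(C,\alpha)$ by $(C,\alpha+u|_C)$, in both rows and columns. It is an isomorphism from $I(\beta)$ to $I(\beta+Mu)$.

**Proof of Theorem 2, part 1:** A symmetry preserves each pair $\{p_{i0},p_{i1}\}$ because of the costs. The only row containing $p_{ia}$ identifies $x_{ia}$ and $w_{ia}$, so the symmetry acts on these variables as some flip $\phi_u$.

The rows (6) are the only ones with three $x$-variables, and those variables identify the row. Hence $\phi_u$ takes patterns to patterns, so $Mu=0$ and $u=0$. Every row (6) is now fixed, and so are its variables $s_C$, $q$ and $t_{C\alpha}$, which have distinct coefficients. The remaining rows and columns are then fixed as well. $\square$

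### 4.2 Using the tableau

**Proof of Theorem 2, part 2:** *The first round.* The optimal value is 0. It is attained exactly when $p=0$, $s=0$ and $q=0$. These values imply $t_{C\alpha}\ge1$, so the optimal face is the cube defined by (3), and an optimal vertex corresponds to some $\sigma\in\{0,1\}^n$. Write

$$\zeta_i=x_{i\sigma_i},\qquad \eta_i=x_{i,1-\sigma_i}=1-\zeta_i .$$

The variables that vanish at this vertex are $\eta$, $p$, $s$ and $q$. They form a coordinate system, so they are exactly the nonbasic variables.

The fractional basic variables are the $w_{i\sigma_i}$, the variable $g$, and the $t_{C\alpha}$ with $\mu_C(\sigma)=1$. Their cuts are, respectively,

$$\eta_i+p_{i\sigma_i}\ge1,\qquad q\ge1,\qquad s_C+\sum_{i\in C}\eta_i\ge1, \tag{10}$$

each multiplied by $1/2$. The slacks of the first two kinds are

$$r_i=(p_{i\sigma_i}-\zeta_i)/2,\qquad r_0=(q-1)/2 .$$

*The second relaxation.* Let $\bar\sigma$ be the complement of $\sigma$, which corresponds to $\zeta=0$, and let $\mu_C=\mu_C(\bar\sigma)$. For a pattern $\alpha$ nearest to $\bar\sigma$ we have $\delta_{C\alpha}\le\mu_C+\sum_{i\in C}\zeta_i$. Thus (6) and (10) give

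$$p_{i\sigma_i}\ge\zeta_i,\qquad q\ge1,\qquad s_C\ge2-\mu_C-\sum_{i\in C}\zeta_i .$$

Each point lies in at most $8n$ triples, so the objective is at least $1+\sum_C(2-\mu_C)+\sum_i\zeta_i$. It follows that the feasible point

$$\zeta=0,\qquad p=0,\qquad q=1,\qquad s_C=2-\mu_C$$

is the unique optimum.

The cuts of the third kind in (10) are strictly satisfied there. The variables that vanish are the $\zeta_i$, the $p_{ia}$, the $r_i$, the slack $r_0$, and those $t_{C\alpha}$ for which $\alpha$ is nearest to $\bar\sigma$. There is one such pattern if $\mu_C=0$ and there are three if $\mu_C=1$. In the latter case, if $\alpha$ and $\alpha'$ differ from $\bar\sigma$ at the points $i$ and $j$ respectively, then (6) gives

$$t_{C\alpha}-t_{C\alpha'}=\zeta_j-\zeta_i . \tag{11}$$

*The second tableau.* Take any basis for this vertex. No nonzero movement within the solution set of the equations can leave all the nonbasic variables unchanged. We use this fact three times.

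First, changing $s_C$ alone affects no vanishing variable except some $t_{C\alpha}$. So each triple has a nonbasic variable $t_{C\alpha(C)}$.

Second, increasing $q$ by one and every $s_C$ by four affects no vanishing variable except $r_0$. So $r_0$ is nonbasic, and $q=1+2r_0$.

Third, form a graph on $\{0,1,\dots,n\}$. Join $i$ to 0 if $\zeta_i$ is nonbasic, or if both $p_{i\sigma_i}$ and $r_i$ are nonbasic; in the latter case $\zeta_i=p_{i\sigma_i}-2r_i$. Join $i$ to $j$ if, for some triple, both variables on the left of (11) are nonbasic.

Suppose a component of this graph does not contain 0, and increase $\zeta_i$ by one throughout that component. For each such $i$, at most one of $p_{i\sigma_i}$ and $r_i$ is nonbasic, and we adjust $p_{i\sigma_i}$ to keep it fixed. We adjust each $s_C$ to keep $t_{C\alpha(C)}$ fixed. By (11), the other nonbasic $t$-variables then stay fixed too. No nonbasic variable has changed, which is impossible.

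The graph is therefore connected. Following a path from 0 expresses each $\zeta_i$ as an integer combination of nonbasic variables.

Substituting into (8), we find that the tableau row of the basic variable $t_0$ has integer coefficients and a right hand side with fractional part $1/2$. Its Gomory cut is $0\ge1/2$. $\square$

### 4.3 Without the tableau

We first show that the inconsistent system $Mu=\beta$ over $\mathbb F_2$ looks consistent on every small set of variables. Let $\ell=\gamma n/30$.

**Lemma 3** *There are nonempty sets $U(S)\subseteq\mathbb F_2^S$, defined for all sets $S$ of at most $\ell$ points, with these properties:*

*(a) each $u\in U(S)$ satisfies $\sum_{i\in C}u_i=\beta_C$ for every triple $C\subseteq S$;*

*(b) if $S'\subseteq S$, then $U(S')$ is the set of restrictions of the members of $U(S)$ to $S'$.*

**Proof:** Take $j$ distinct triples, where $1\le j\le10\ell$. They cover $v\le\gamma n$ points, so $v>8j/5$ by Lemma 2. At least $2v-3j>j/5$ of these points are covered exactly once. Hence the sum of the corresponding equations involves more than $j/5$ variables.

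Let $E(S)$ be the set of equations that involve only variables in $S$ and are sums of at most $5\ell$ equations of $Mu=\beta$. A sum of two members of $E(S)$ is a sum of $j\le10\ell$ distinct equations and involves at most $\ell$ variables. Therefore $j\le5\ell$. So $E(S)$ is a vector space, and by the first paragraph it does not contain the equation $0=1$.

Let $U(S)$ be its solution set. This set is nonempty and satisfies (a), and the equations valid on it are exactly the members of $E(S)$. The equations valid on its projection to $S'$ are the members that involve only $S'$, and these form $E(S')$. This proves (b). $\square$

Define the *support* of a row or column to be $\{i\}$ if its subscripts are $(i,a)$, to be $C$ if they are $(C,\alpha)$, and to be empty otherwise. For $u\in U(S)$, the flip $\phi_u$ is defined on the elements with support in $S$. By Lemma 3(a), it maps them bijectively to the elements of $I(0)$ with support in $S$, and it preserves all data among them.

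**Lemma 4** *Suppose the named elements of a node of $I(\beta)$ have their supports in a set $F$ with $|F|+3k\le\ell$, and let $u\in U(F)$. Form a node of $I(0)$ by applying $\phi_u$ to the named elements and keeping their tags. Then every anonymous procedure of order $k$ gives the same answer at the two nodes.*

**Proof:** For a $k$-tuple $\omega$ of elements of $I(\beta)$, let $S(\omega)$ be the union of $F$ and their supports. Call $u'\in U(S(\omega))$ *admissible* if it agrees with $u$ on $F$. Admissible vectors exist by Lemma 3.

Let $R$ and $R'$ be arrays formed by the same operations at the two nodes. We claim that

$$R(\omega)=R'(\phi_{u'}\omega)\quad\text{for every }\omega\text{ and every admissible }u'. \tag{15}$$

This holds for the initial arrays, since $\phi_{u'}$ is injective, preserves the data, and agrees with $\phi_u$ on the named elements. It is preserved by (O1), because restrictions of admissible vectors are admissible. It is clearly preserved by (O2).

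For (O3), suppose the last argument ranges over $\Omega$. Let $S_0$ be the union of $F$ and the supports of the other arguments. For each possible support $Z$, use Lemma 3(b) to extend the restriction of $u'$ to $S_0$ to a vector $u^Z\in U(S_0\cup Z)$. The flip by $u^Z$ maps the elements with support $Z$ bijectively to those of $I(0)$, and it moves the other arguments just as $\phi_{u'}$ does.

Together these flips give a bijection between the two index sets. By (15) for the earlier array, this bijection matches the two multisets of values. This proves the claim.

All scalars therefore agree. So the procedure chooses the same operations at both nodes and reaches the same answer. $\square$

**Proof of Theorem 2, part 3:** We may assume $3k\le\ell$, since otherwise the bound obtained below is less than one.

For a set $F$ of points, the *$F$-part* of a near-solution consists of the values of $x_{ia},p_{ia},w_{ia}$ for $i\in F$ and of $s_C,t_{C\alpha}$ for $C\subseteq F$. We explore a subtree of the proof. At each explored node we keep a set $F$, containing the supports of all named elements, and a near-solution $\hat\xi$. We maintain the condition that every branching bound at the node is of one of four kinds:

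- a bound on a variable in the $F$-part, satisfied by $\hat\xi$;
- a bound on $q$ or $g$, satisfied by the value 1;
- a lower bound on $t_0$;
- a bound $s_C\ge1$.

Initially $F$ is empty. When an extra name is introduced, we add its support to $F$.

Now consider a branching with threshold $\tau$. The ranges of the variables in the relaxation imply that $\tau\ge0$, that $\tau=0$ for an $x$-variable, and that $\tau\ge1$ for a $w$-variable. We apply the first of the following cases that fits.

1. The variable is $q$, $g$, or in the $F$-part. We go to the child that agrees with $\hat\xi$.

2. The variable is $t_0$, or it is $s_C$ and $\tau=0$. We go to the upper child.

3. The variable is $x_{ia}$, $p_{ia}$ or $w_{ia}$, with $i\notin F$. We add $i$ to $F$ and explore both children. For the lower child we set $x_{ia}=p_{ia}=0$, so that $w_{ia}=1$. For the upper child we set $x_{ia}=1$ and make $p_{ia}$ large.

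4. The variable is $s_C$ or $t_{C\alpha}$, and at least two points of $C$ are outside $F$. We add $C$ to $F$ and explore both children. For the upper child we make $s_C$ large. For the lower child we choose the new bits so that the assignment on $C$ is at distance exactly one from $\alpha$, taking any pattern $\alpha$ if the variable is $s_C$. We then set $s_C=1$, which gives $t_{C\alpha}=0$.

5. The variable is $s_C$ or $t_{C\alpha}$, and exactly one point of $C$ is outside $F$. We add that point to $F$ and go to the child that agrees with $\hat\xi$.

By (9), the changes in cases 3 and 4 can be completed to a near-solution without altering the previous $F$-part. So the condition is maintained.

We claim that an explored node with $|F|+3k\le\ell$ is not a leaf. Take $u\in U(F)$. The flip $\phi_u$ turns the $F$-part of $\hat\xi$ into the $F$-part of a near-solution of $I(0)$. This near-solution extends to a feasible integer point, which satisfies the transferred bounds of the first, second and fourth kinds.

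Since $Y$ covers more than $\gamma n$ points, some triple $C\in Y$ is not contained in $F$. Increasing its variable $s_C$ by a large even number satisfies all lower bounds on $t_0$ and violates no other bound. Thus the node of $I(0)$ in Lemma 4 contains a feasible integer point. By soundness it is not reported infeasible, and by Lemma 4 neither is our node. This proves the claim.

Follow any explored path until the first moment when $|F|+3k>\ell$. At that moment $|F|\le\ell+3\le\gamma n$. Suppose cases 3 and 4 have occurred $j$ times in total. Each of these steps, and each extra name, adds at most three points to $F$. Each occurrence of case 5 adds one point and brings a new triple inside $F$. By Lemma 2(a), case 5 has occurred fewer than $5|F|/8$ times. Hence

$$|F|\le3(j+m)+\tfrac58|F|,\qquad\text{so}\qquad j\ge\frac{|F|}{8}-m>\frac{\ell}{8}-k-m .$$

Every path in the explored subtree therefore passes through more than $\ell/8-k-m$ nodes at which both children are explored. The subtree has at least $2^{\ell/8-k-m}$ leaves, and the theorem holds with $\epsilon=\gamma/240$. $\square$

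The relaxation of $I(\beta)$ is unbounded as a set, but this is not the reason that anonymous cuts fail.

**Corollary 1** *No sound anonymous cutting plane method of fixed order solves every pure integer program with a bounded relaxation, however many rounds it is allowed.*

**Proof:** Add the constraint

$$\sum_{i,a}p_{ia}+\sum_Cs_C+q\le20n,$$

with an integer slack, to both $I(\beta)$ and $I(0)$. The relaxations are now bounded. The new row and column have empty support and are preserved by flips, so Lemma 4 still applies with $F$ empty.

The smallest choices in (9) give a feasible point of $I(0)$ for which the left side is at most $17n+1$. A sound procedure does not report this program infeasible. So, once $\ell\ge3k$, it does not report the bounded version of $I(\beta)$ infeasible either. $\square$

The new slack is positive and integral at both vertices in section 4.2, so two rounds of Gomory cuts also dispose of this bounded program.

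## 5 Conclusions

Under nondegeneracy, the projection matrix of an interior point method contains the optimal tableau in the limit. We have shown that, without this assumption, no anonymous computation can take the place of the tableau. On the programs of Theorem 2, an anonymous method with local cuts and variable branching must either build an exponential tree or make a linear number of positional choices along some path. A linear number is also enough, since naming every row and column allows the procedure to imitate the simplex algorithm.

The choices need no intelligence. Any optimal bases will do, and the only other step in the successful method is to round every fractional row. In this sense crossover contributes something that further interior point iterations and further rounds of cuts do not.

These are worst case results, and the constant in the exponent of Theorem 2 is very small. They do not rule out an interior point method that breaks ties in another way, for instance by random perturbation or by sharing cuts between subtrees. It would be interesting to know whether the formulas of [20], combined with such a device, can simulate tableau cuts with polynomial overhead.
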